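\documentclass[final,3p,authoryear,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vt}{\vartheta}
\newcommand{\wt}{\widetilde}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cR}{\mathcal{R}}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}

\begin{document}

\begin{frontmatter}

\title{Identifiability of the Contaminated Gaussian Cluster-Weighted Model\\ under Unknown Sample Selection and Unknown Transformations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The contaminated Gaussian cluster-weighted model (CWM) is a mixture of regressions with random covariates that accommodates outliers and leverage points.
Punzo and McNicholas showed that, under a separation condition, its parameters are determined by the joint density of covariates and responses.
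Here they are shown to be determined by much less.
Units may enter the sample with an unknown weight $a(x)b(y)$, which may vanish outside a small set, and blocks of variables may be recorded through unknown one-to-one Borel maps.
Under explicit conditions, the distribution of the records determines all the parameters, up to an affine change of units in each block, together with the weight and the maps.
The conditions hold for almost every parameter with at least two components, provided the blocks are not too large.
For selection on the covariates alone, the condition placed on the covariate distributions is necessary as well as sufficient.
Contamination is essential, because the Gaussian CWM is never identifiable under unknown selection.
Finally, under the original separation condition only, the copula determines the model up to location and scale, except exactly when covariates and responses are independent and one of them is univariate.
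This follows from an identifiability result for the copulas of all finite Gaussian mixtures.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

When a population consists of groups in which a response $Y$, of dimension $d_Y$, depends in different ways on a covariate $X$, of dimension $d_X$, a mixture of regressions is a natural tool for clustering.
The cluster-weighted model \citep[CWM;][]{Ger97} gives each group its own covariate distribution as well as its own regression.
Both parts are Gaussian in the Gaussian CWM \citep[see][]{Dang17}.
\citet{PM14} made both parts contaminated Gaussian, so that each observation can be assigned to a group and then labelled as typical, an outlier, a good leverage point, or a bad leverage point.

Such labels are meaningful only if the model is identifiable.
Building on \citet{Hen00}, \citet[Proposition~2]{PM14} showed that the joint density of $(X,Y)$ determines the parameters when no two groups have both equal regression coefficients and proportional error covariance matrices.
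In many studies, however, that density is not the density of the data.
Units are recruited with probabilities that depend on their covariates or on their responses, and variables are recorded as scores or ranks whose relation to the scale of the model is unknown.

The closest results known to us fall into four groups.
\begin{enumerate}
\item Identifiability from an exactly observed density has been established for mixtures of contaminated and doubly contaminated Gaussian distributions \citep{PM16,Yi26}, for mixtures of regressions with unspecified errors \citep{Ma21}, and for classes of infinite Gaussian mixtures \citep{NN26}.
\item Selection with a weight $a(x)b(y)$ preserves the odds ratios between $X$ and $Y$, and hence the parameters of a model for these ratios \citep{PP79,Chen07}.
\item A correlated bivariate Gaussian pair can be recovered from transformations of its coordinates \citep{Lan57}. A latent Gaussian mixture can be recovered, up to an affine map, from a one-to-one piecewise affine transformation \citep{Kiv22}. \citet{Khe20} treat latent variables that follow one exponential family given an observed auxiliary variable.
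\item Copulas of Gaussian mixtures are used for clustering from ranks \citep{Tew11,Bil16}. Their invariance under changes of location and scale is well known and is removed by normalization \citep{Tew23}. We are not aware of a proof that no other ambiguity exists.
\end{enumerate}
The first group assumes that the variables are seen on the scale of the model.
The second recovers association, but not the population margins.
The last two do not allow selection on the latent variables, and the third restricts either the transformation or the latent distribution.

This paper extends the proposition of \citet{PM14} to data that are both selected and transformed in unknown ways.
No continuity is asked of the weights or of the transformations.
The original proposition is the special case in which neither is present.

Section~\ref{sec:model} describes the model and the observation mechanism, and Section~\ref{sec:relation} relates them to other models.
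The results are stated in Section~\ref{sec:ident}, their conditions are examined in Section~\ref{sec:examples}, and Section~\ref{sec:discussion} concludes.
The proofs are in the appendices.

\section{The model}
\label{sec:model}

Let $\phi(\cdot;\mu,\Sigma)$ be the Gaussian density with mean $\mu$ and positive definite covariance matrix $\Sigma$, and let $\delta(w,\mu;\Sigma)=(w-\mu)'\Sigma^{-1}(w-\mu)$.
A contaminated Gaussian density is
\begin{equation}
f(w;\mu,\Sigma,\alpha,\eta)=\alpha\phi(w;\mu,\Sigma)+(1-\alpha)\phi(w;\mu,\eta\Sigma),\qquad \alpha\in(0,1),\quad \eta>1.
\label{eq:cg}
\end{equation}
Two such densities \emph{have the same contours} if their means are equal and their matrices $\Sigma$ are proportional.
The contaminated Gaussian CWM with $k$ components has density
\begin{equation}
p(x,y;\vt)=\sum_{j=1}^k\pi_j\,h_j(x)\,f\big(y;\beta_{0j}+B_j'x,\Sigma_{Y|j},\alpha_{Y|j},\eta_{Y|j}\big),
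\qquad h_j(x)=f\big(x;\mu_{X|j},\Sigma_{X|j},\alpha_{X|j},\eta_{X|j}\big),
\label{eq:cwm}
\end{equation}
where the $\pi_j$ are positive and sum to one, $B_j$ is a $d_X\times d_Y$ matrix, and $\vt$ collects all the parameters.
We write $\beta_j=(\beta_{0j},B_j)$ and call
\[
C_j=B_j\Sigma_{Y|j}^{-1}
\]
the \emph{interaction matrix} of component $j$.
A tilde marks the objects attached to a second parameter $\wt\vt$.

The observation mechanism has two stages.
\begin{description}
\item[Selection.] A sampled unit $(X,Y)$ has density $a(x)b(y)p(x,y;\vt)$, where $a$ and $b$ are Borel functions with values in $[0,\infty)$ such that this product integrates to one. Since they may vanish, truncation is included.
\item[Recording.] Some disjoint sets of covariates, and some disjoint sets of responses, are fixed in advance and called \emph{blocks}. There may be none. The unit is recorded as $(T(X),S(Y))$, where $T$ and $S$ apply to each block its own one-to-one Borel map into a Euclidean space, and leave the other variables unchanged.
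\end{description}
The distribution of the record is denoted by $P(\vt,a,b,T,S)$.
All five arguments are unknown.

A \emph{change of units} is a pair $\Lambda=(\Lambda_X,\Lambda_Y)$ of invertible affine maps, $\Lambda_Xx=Kx+c_X$ and $\Lambda_Yy=Ly+c_Y$, which act on each block separately and leave the other variables unchanged.
It carries each component of \eqref{eq:cwm} to a component of the same form, and we denote the resulting parameter by $\Lambda\vt$.
All the $\pi$'s, $\alpha$'s and $\eta$'s are preserved, while $C_j$ becomes $(K')^{-1}C_jL^{-1}$.
Because $\Lambda$ can be absorbed into $a$, $b$, $T$ and $S$, identifiability up to a change of units is the most that can hold.
When there are no blocks, the only change of units is the identity.

\section{Relation with other models}
\label{sec:relation}

\subsection{Comparison with the Gaussian CWM}

Multiply the density of a Gaussian CWM by $\exp(-\|x\|^2/2)$ and normalize.
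The result is another Gaussian CWM, in which $\Sigma_{X|j}^{-1}$ has become $\Sigma_{X|j}^{-1}+I$.
Thus no Gaussian CWM is identifiable under unknown selection, even without blocks.
This is a form of the translation invariance of the gates in a mixture of experts \citep{JT99}.
In model~\eqref{eq:cwm}, the same operation usually moves the two Gaussian terms of $h_j$ to different means, and so leads out of the model.

\subsection{Comparison with conditional and copula models}

If there are no blocks and $b$ is constant, then knowing $P(\vt,a,b,T,S)$ with $a$ unknown amounts to knowing the conditional density $p(y|x;\vt)$ on a set of covariate values of positive measure.
This conditional density is a mixture of contaminated Gaussian regressions with weights $\pi_jh_j(x)/\sum_l\pi_lh_l(x)$.
\citet[Proposition~1]{PM14} observed that the covariate parameters drop out of it when $h_1=\cdots=h_k$.
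Propositions~\ref{pro:main} and~\ref{pro:converse} say exactly when they can be recovered from it.

If instead there is no selection, each variable is a block, and $T$ and $S$ consist of the marginal distribution functions, then $P(\vt,a,b,T,S)$ is the copula of \eqref{eq:cwm}.
Since \eqref{eq:cwm} is a mixture of at most $4k$ Gaussian densities in $(x,y)$, this is a Gaussian mixture copula.

\section{Identifiability}
\label{sec:ident}

Some restriction on the competing parameter $\wt\vt$ is always needed, because a component can be split into two identical halves.
We ask only that $\wt k\le k$.
If $\vt$ and $\wt\vt$ both satisfy the stated conditions, their roles can be exchanged, so the results also identify the number of components.

\subsection{Selected and transformed data}

The following conditions on $\vt$ will be used. The first is that of \citet{PM14}.
\begin{description}
\item[(A1)] If $j\ne l$, then $\beta_j\neq\beta_l$ or $\Sigma_{Y|j}$ is not proportional to $\Sigma_{Y|l}$.
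\item[(A2)] The rows of the matrix $(C_1,\ldots,C_k)$ indexed by any one covariate block are linearly independent. So are the rows of $(C_1',\ldots,C_k')$ indexed by any one response block.
\item[(A3)] There is a $j$ with $B_j\ne0$ such that no $h_l$, $l\neq j$, has the same contours as $h_j$.
\item[(A4)] Some matrix occurs exactly once in the list $C_1,\,C_1/\eta_{Y|1},\ldots,C_k,\,C_k/\eta_{Y|k}$.
\end{description}
Condition (A2) is empty when there are no blocks.
For a block made of one covariate, it says that this covariate has a nonzero slope in some component.

\begin{pro}
\label{pro:main}
Let $\vt$ satisfy {\rm(A1)} and {\rm(A2)}, let $\wt k\le k$, and let
\begin{equation}
P(\vt,a,b,T,S)=P(\wt\vt,\wt a,\wt b,\wt T,\wt S).
\label{eq:same}
\end{equation}
Suppose that one of the following holds:
\begin{enumerate}
\item[\rm(a)] $a$, $b$, $\wt a$ and $\wt b$ are constant;
\item[\rm(b)] $b$ and $\wt b$ are constant, and $h_1,\ldots,h_k$ do not all have the same contours;
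\item[\rm(c)] $k\ge2$, and $\vt$ satisfies {\rm(A3)} and {\rm(A4)}.
\end{enumerate}
Then $\wt k=k$, and there is a change of units $\Lambda$ such that $\wt\vt=\Lambda\vt$ up to the order of the components.
If, in addition, $\pi_1,\ldots,\pi_k$ are distinct, then $T=\wt T\circ\Lambda_X$ almost everywhere on $\{a>0\}$, $S=\wt S\circ\Lambda_Y$ almost everywhere on $\{b>0\}$, and $a(x)b(y)=\wt a(\Lambda_Xx)\,\wt b(\Lambda_Yy)$ almost everywhere.
\end{pro}
\begin{proof}
See \ref{app:main}.
\end{proof}

Case (a) without blocks is Proposition~2 of \citet{PM14}.
Case (c) puts no restriction on the weights.
Suppose that $k\ge2$, that covariate blocks have at most $kd_Y$ variables, and that response blocks have at most $kd_X$ variables.
Then (A1)--(A4), and the distinctness of the $\pi_j$, can fail only on the zero set of a nonzero polynomial in the free parameters.
All the conclusions therefore hold for almost every $\vt$.

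The condition on the contours in case (b) is exact.

\begin{pro}
\label{pro:converse}
If $h_1,\ldots,h_k$ all have the same contours, there are a bounded weight $a$ and a parameter $\wt\vt$ with $\wt k=k$ such that $a(x)p(x,y;\vt)=p(x,y;\wt\vt)$ and $\wt\eta_{X|j}<\eta_{X|j}$ for every $j$.
\end{pro}
\begin{proof}
See \ref{app:converse}.
\end{proof}

In particular, under (A1), the conditional density $p(y|x;\vt)$ determines the whole of $\vt$ if and only if two of the $h_j$ have different contours.

\subsection{Rank data}

For the copula, condition (A2) is not needed.
The reason is a property of all finite Gaussian mixtures.

\begin{pro}
\label{pro:gmc}
Let $W$ and $\wt W$ be random vectors in $\R^d$ whose distributions are finite mixtures of nonsingular Gaussian distributions, with any numbers of components.
Let $F_m$ and $\wt F_m$ be their marginal distribution functions.
If $W$ and $\wt W$ have the same copula, then $\wt F_m^{-1}\circ F_m$ is affine for every $m$ such that $W_m$ is not independent of the vector of the remaining coordinates.
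\end{pro}
\begin{proof}
See \ref{app:gmc}.
\end{proof}

The exception is unavoidable, since the distribution of an independent coordinate has no effect on the copula.
For model~\eqref{eq:cwm} we obtain the following characterization.

\begin{pro}
\label{pro:copula}
Let $\vt$ satisfy {\rm(A1)}. The following are equivalent.
\begin{enumerate}
\item[\rm(i)] Every $\wt\vt$ with $\wt k\le k$ and the same copula as $\vt$ is obtained from $\vt$, up to the order of the components, by an increasing affine transformation of each variable.
\item[\rm(ii)] $X$ and $Y$ are dependent under $\vt$, or $\min(d_X,d_Y)\ge2$.
\end{enumerate}
\end{pro}
\begin{proof}
See \ref{app:copula}.
\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{A design that satisfies all the conditions}

Scenario~B in the simulations of \citet{PM14} has $k=d_X=d_Y=2$, weights $0.3$ and $0.7$, covariate means $\mp(5,5)'$, $\Sigma_{Y|j}=0.4I$, $\eta_{Y|j}=100$, and $B_2=-B_1$, where $B_1$ has no zero entry.
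The list in (A4) consists of the four distinct matrices $\pm2.5B_1$ and $\pm0.025B_1$.
Conditions (A1)--(A4) hold with each variable as a block.
This model therefore remains identifiable when all four variables are recorded on unknown scales and the sample is selected on both $X$ and $Y$.

\subsection{Condition (A2) cannot be deleted}

Let $d_X\geq2$ and let the first covariate be a block.
Suppose that, in every component, it has mean zero, has zero slopes, and is uncorrelated with the other covariates.
This is compatible with (A1), (A3) and (A4).
Let $\sigma_j^2$ be the first diagonal entry of $\Sigma_{X|j}$, and let $T$ replace $x_1$ by $\operatorname{sign}(x_1)(x_1^2+1)^{1/2}$.
For $x_1\ne0$ and $\lambda>0$,
\[
\phi\big(T(x);\mu_{X|j},\lambda\Sigma_{X|j}\big)=\exp\{-1/(2\lambda\sigma_j^2)\}\,\phi\big(x;\mu_{X|j},\lambda\Sigma_{X|j}\big).
\]
Define $\wt\vt$ by multiplying $\pi_j\alpha_{X|j}$ by $\exp\{1/(2\sigma_j^2)\}$, multiplying $\pi_j(1-\alpha_{X|j})$ by $\exp\{1/(2\eta_{X|j}\sigma_j^2)\}$, and normalizing.
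Then $p(T(x),y;\wt\vt)\propto p(x,y;\vt)$ for $x_1\neq0$.
So \eqref{eq:same} holds with $a\propto|x_1|(x_1^2+1)^{-1/2}$, $\wt a\propto\mathbf 1\{|x_1|>1\}$, $b=\wt b=1$, and $\wt T$, $S$, $\wt S$ equal to the identity.
Yet $\wt\alpha_{X|j}>\alpha_{X|j}$ for every $j$.

\subsection{Condition (A3) cannot be replaced by the condition on the contours in case (b)}

Take $d_X=d_Y=1$, no blocks, $k=4$, and all slopes equal to one.
Let $h_1=h_2$ and $h_3=h_4$, the two pairs having different means.
Let the intercepts be $1,0,11,10$, and let the pairs $(\Sigma_{Y|j},\eta_{Y|j}\Sigma_{Y|j})$ be $(1,3)$, $(2,4)$, $(5,7)$, $(6,8)$.
Conditions (A1) and (A4) hold.
The weight $a(x)b(y)\propto e^{y-x}$ adds $v$ to the intercept of a Gaussian term with error variance $v$.
The eight terms then regroup into a model~\eqref{eq:cwm} with intercepts $2,4,16,18$ and variance pairs $(1,2)$, $(3,4)$, $(5,6)$, $(7,8)$.

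\section{Discussion}
\label{sec:discussion}

The contaminated Gaussian distribution entered the CWM as a protection against atypical observations.
It also ties two Gaussian terms to common contours, and this makes the model identifiable under selection when the Gaussian CWM is not.
When all the conclusions of Proposition~\ref{pro:main} hold, the records determine the population proportions of the groups, of the outliers and of the leverage points.
They also determine the posterior probabilities used to label each sampled unit, because these are unaffected by selection and by changes of units.
As with any correction for unknown selection, this relies on the population model being correctly specified.

Some questions remain open.
\begin{itemize}
\item Case (c) of Proposition~\ref{pro:main} is a sufficient condition, not a characterization. We do not know whether (A4) can be removed.
\item Blocks larger than (A2) permits are not covered.
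\item The results concern identifiability only. Estimators and rates of convergence under unknown selection are still to be studied.
\end{itemize}

\appendix

\section{Preliminary lemmas}
\label{app:lemmas}

A \emph{quadratic} is a real polynomial of degree at most two, and \emph{analytic} means real analytic.
We abbreviate $p(\cdot;\vt)$ and $p(\cdot;\wt\vt)$ to $p$ and $\wt p$.

An \emph{expert} is a triple $\tau=(\beta_0,B,\Sigma)$. To it we attach
\[
\phi_\tau(y|x)=\phi(y;\beta_0+B'x,\Sigma),\qquad C_\tau=B\Sigma^{-1},\qquad r_\tau(y)=\beta_0'\Sigma^{-1}y-\tfrac12y'\Sigma^{-1}y.
\]
The pair $(C_\tau,r_\tau)$ determines $\tau$.
Component $j$ has the two experts $(\beta_j,\Sigma_{Y|j})$ and $(\beta_j,\eta_{Y|j}\Sigma_{Y|j})$, and the pair $(C_\tau,r_\tau)$ of the second is that of the first divided by $\eta_{Y|j}$.
Let $\cE$ be the set of distinct experts of $\vt$. Then
\begin{equation}
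p(x,y)=\sum_{\tau\in\cE}w_\tau(x)\phi_\tau(y|x)=\sum_{\tau\in\cE}v_\tau(x)\,e^{r_\tau(y)}\,e^{x'C_\tau y},\qquad v_\tau(x)=w_\tau(x)\phi_\tau(0|x),
\label{eq:experts}
\end{equation}
with positive analytic $w_\tau$.
If $|\cE|=2k$, as is the case under (A1), the coefficients $w_\tau$ of the experts of component $j$ are $\pi_j\alpha_{Y|j}h_j$ and $\pi_j(1-\alpha_{Y|j})h_j$.

The first lemma is classical \citep{Tei63,YS68,Hen00}.

\begin{lem}
\label{lem:basic}
{\rm(i)} Exponentials of quadratics, no two of which differ by a constant, are linearly independent.
{\rm(ii)} If a finite sum $\sum_\tau w_\tau(x)\phi_\tau(y|x)$ over distinct experts vanishes identically, and the $w_\tau$ are continuous, then every $w_\tau$ is zero.
\end{lem}
\begin{proof}
(i) Restrict to a line through the origin on which no two of the quadratics differ by a constant.
In a nontrivial linear combination, one term then dominates the others at infinity.
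(ii) For $x$ outside finitely many proper affine subspaces, the Gaussian densities $\phi_\tau(\cdot|x)$ are distinct.
Apply (i) and continuity.
\end{proof}

We write the density \eqref{eq:cg} on $\R^d$ as $h=e^{q}(1+e^{\ell})$, where
\[
q=\log\{\alpha\phi(\cdot;\mu,\Sigma)\},\qquad
\ell=\log\frac{1-\alpha}{\alpha\eta^{d/2}}+\frac12\Big(1-\frac1\eta\Big)\delta(\cdot,\mu;\Sigma).
\]
The quadratic $\ell$ has a positive definite Hessian, and it determines the contours of $h$.

\begin{lem}
\label{lem:ratio}
Let all the densities below be contaminated Gaussian.
\begin{enumerate}
\item[\rm(i)] If $\wt h/h$ is the exponential of a quadratic, then $h$ and $\wt h$ have the same contours. If $\wt h=h$, they have the same parameters.
\item[\rm(ii)] If $h_1$ and $h_2$ have different contours, and $\wt h_1/h_1=c\,\wt h_2/h_2$ for a constant $c$, then $\wt h_1=h_1$ and $\wt h_2=h_2$.
\end{enumerate}
\end{lem}
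\begin{proof}
(i) Let $\wt h=e^Qh$. By Lemma~\ref{lem:basic}(i), the two terms on the left equal the two on the right.
Ordering them by the trace of the Hessian of the exponent gives $\wt q=Q+q$ and $\wt\ell=\ell$.
For the second claim, note that $q$ and $\ell$ determine the parameters.

(ii) The hypothesis reads
\[
e^{\wt q_1+q_2}\big(1+e^{\wt\ell_1}+e^{\ell_2}+e^{\wt\ell_1+\ell_2}\big)=c\,e^{\wt q_2+q_1}\big(1+e^{\wt\ell_2}+e^{\ell_1}+e^{\wt\ell_2+\ell_1}\big).
\]
On each side, the trace of the Hessian of the exponent is strictly smallest for the first of the four terms and strictly largest for the last.
By Lemma~\ref{lem:basic}(i), the first terms are equal, and so are the last.
Hence $\wt\ell_1-\ell_1$ and $\wt\ell_2-\ell_2$ are the same quadratic $D$, and the middle terms give $(e^D-1)(e^{\ell_1}-e^{\ell_2})=0$.
Since $\ell_1\ne\ell_2$, we get $D=0$.

So $\wt h_j$ has the contours of $h_j$, and $\log(\wt h_j/h_j)=\wt q_j-q_j$ equals $c_j\delta(\cdot,\mu_j;\Sigma_j)$ plus a constant, for some real $c_j$.
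By hypothesis, $c_1\delta(\cdot,\mu_1;\Sigma_1)-c_2\delta(\cdot,\mu_2;\Sigma_2)$ is constant.
As the contours differ, $c_1=c_2=0$.
Thus $\wt h_j/h_j$ is constant, and the constant is one.
\end{proof}

\begin{lem}
\label{lem:xfactor}
Let $\vt$ satisfy {\rm(A1)}, let $\wt k\le k$, and let $\wt p(x,y)=\rho_X(x)p(x,y)$ everywhere.
If $\rho_X$ is constant, or if the $h_j$ do not all have the same contours, then $\wt k=k$ and $\wt\vt=\vt$ up to the order of the components.
\end{lem}
\begin{proof}
The function $\rho_X=\wt p/p$ is positive and continuous.
By Lemma~\ref{lem:basic}(ii), $\wt\cE=\cE$ and $\wt w_\tau=\rho_Xw_\tau$.
A component of $\wt\vt$ has two distinct experts with equal regression coefficients and proportional covariance matrices.
By (A1), they are the two experts of one component of $\vt$.
Every component of $\vt$ arises in this way, and $\wt k\le k$, so the correspondence is a bijection.

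After reordering, the parameters $\beta_j$, $\Sigma_{Y|j}$ and $\eta_{Y|j}$ agree.
The ratio and the sum of the two coefficients of component $j$ give $\wt\alpha_{Y|j}=\alpha_{Y|j}$ and $\wt\pi_j\wt h_j=\rho_X\pi_jh_j$.
If two of the $h_j$ have different contours, Lemma~\ref{lem:ratio}(ii) shows that $\rho_X$ is constant.
In both cases, then, $\rho_X=1$.
Integration gives $\wt\pi_j=\pi_j$, and Lemma~\ref{lem:ratio}(i) gives the covariate parameters.
\end{proof}

The next lemma uses the following special case of Theorem~3 of \citet{Ax71}.
\emph{If $u_1,\ldots,u_n$ are analytic on a connected open subset of a Euclidean space, and no nontrivial rational linear combination of them is constant, then the field $\R(u_1,\ldots,u_n,e^{u_1},\ldots,e^{u_n})$ has transcendence degree at least $n+1$ over $\R$.}

Let $M$ and $N$ be connected open subsets of Euclidean spaces.
Let $\cR$ be the ring of finite sums $\sum_iu_i(\xi)v_i(\zeta)$, with $u_i$ analytic on $M$ and $v_i$ analytic on $N$.
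It is closed under partial differentiation.
A member of $\cR$ is \emph{additive} if it has the form $u(\xi)+v(\zeta)$. The exponential of an additive member belongs to $\cR$.

\begin{lem}
\label{lem:kernel}
Let $\Psi_1,\ldots,\Psi_n\in\cR$, and suppose that no difference $\Psi_i-\Psi_l$, $i\neq l$, is additive.
If $R_1,\ldots,R_n\in\cR$ and $\sum_iR_ie^{\Psi_i}=0$, then every $R_i$ is zero.
\end{lem}
\begin{proof}
We start with a standard reduction from differential algebra.
Take a counterexample with $n$ minimal, so that $n\ge2$ and no $R_i$ is zero.
Put $G_i=R_ie^{\Psi_i}$.
For any partial derivative $\partial$ we have $\partial G_i=R_i^{\partial}e^{\Psi_i}$, where $R_i^\partial=\partial R_i+R_i\partial\Psi_i\in\cR$.
Eliminating the first term between the relation and its derivative gives
\[
\sum_{i\ge2}\big(R_1R_i^\partial-R_iR_1^\partial\big)e^{\Psi_i}=0.
\]
By minimality, these coefficients vanish, so $G_1\partial G_2=G_2\partial G_1$ for every $\partial$.
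Hence $G_2=cG_1$ on an open set, and therefore everywhere.
That is, $R_2e^{\Psi}=cR_1$ with $\Psi=\Psi_2-\Psi_1$.

Choose a ball $N_0\subset N$ such that $R_2(\cdot,\zeta)\not\equiv0$ for all $\zeta\in N_0$.
Let $\mathbb K$ be the field generated over $\R$ by the finitely many functions of $\xi$ that appear in $R_1$, $R_2$ and $\Psi$.
It has finite transcendence degree, and it contains $\Psi(\cdot,\zeta)$ and $e^{\Psi(\cdot,\zeta)}$ for every $\zeta\in N_0$.
Fix $\xi_0\in M$.
By Ax's theorem, the functions $\Psi(\cdot,\zeta)-\Psi(\xi_0,\zeta)$, $\zeta\in N_0$, span a finite-dimensional space over $\mathbb Q$.
In particular, they form a countable set.
For each $\xi$, the continuous function $\zeta\mapsto\Psi(\xi,\zeta)-\Psi(\xi_0,\zeta)$ thus takes countably many values on $N_0$.
It is therefore constant on $N_0$, and on $N$ by analyticity.
So $\Psi$ is additive, a contradiction.
\end{proof}

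\begin{lem}
\label{lem:yfactor}
Let $\vt$ satisfy {\rm(A1)}, {\rm(A3)} and {\rm(A4)}, and let $\wt k\le k$.
If $\wt p(x,y)=\rho_X(x)\rho_Y(y)p(x,y)$ everywhere, with $\rho_X$ and $\rho_Y$ positive and analytic, then $\rho_Y$ is constant.
\end{lem}
\begin{proof}
Let $\cE_C=\{\tau\in\cE:C_\tau=C\}$.
A nonzero bilinear form in $(x,y)$ is not additive.
So \eqref{eq:experts} and Lemma~\ref{lem:kernel} give, for every matrix $C$,
\begin{equation}
\sum_{\tau\in\wt\cE_C}\wt v_\tau(x)e^{r_\tau(y)}=\rho_X(x)\rho_Y(y)\sum_{\tau\in\cE_C}v_\tau(x)e^{r_\tau(y)}.
\label{eq:graded}
\end{equation}
By (A4), some $\cE_C$ is a singleton.
Fixing $x$ in its equation shows that $\rho_Y=\sum_{s\in\mathcal S}c_se^{s}$, where $c_s>0$ and $\mathcal S$ is a nonempty finite set of quadratics without constant term.

Substitute this into \eqref{eq:graded}.
All coefficients are positive, so Lemma~\ref{lem:basic}(i) yields
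\[
\{r_\tau:\tau\in\wt\cE_C\}=\{r_\tau+s:\tau\in\cE_C,\ s\in\mathcal S\}\qquad\text{for every }C.
\]
The right side has at least $|\cE_C|$ elements, and it has $|\mathcal S|$ elements when $\cE_C$ is a singleton.
Therefore
\[
2k\ge2\wt k\ge|\wt\cE|\ge2k-1+|\mathcal S|.
\]
It follows that $\mathcal S=\{s\}$ and $|\wt\cE|=2\wt k=2k$.
Moreover, there is a bijection $\tau\mapsto\wt\tau$ from $\cE$ to $\wt\cE$ with
\begin{equation}
(C_{\wt\tau},r_{\wt\tau})=(C_\tau,r_\tau+s),\qquad \wt v_{\wt\tau}=c_s\rho_Xv_\tau.
\label{eq:shift}
\end{equation}

Take $j$ as in (A3), and put $\tau=(\beta_j,\Sigma_{Y|j})$ and $\eta=\eta_{Y|j}$.
Let $\omega\in\cE$ be such that $\wt\tau$ and $\wt\omega$ are the two experts of one component of $\wt\vt$, and let $l$ be the component of $\vt$ that contains $\omega$.
The ratio $\wt w_{\wt\tau}/\wt w_{\wt\omega}$ is constant.
By \eqref{eq:experts} and \eqref{eq:shift}, $w_\tau/w_\omega$ is then the exponential of a quadratic, and so is $h_j/h_l$.
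Lemma~\ref{lem:ratio}(i) and (A3) force $l=j$.
Hence $(C_\omega,r_\omega)=(C_j/\eta,r_\tau/\eta)$.
Since $\wt\tau$ and $\wt\omega$ belong to one component, there is a scalar $\lambda$ with
\[
(C_j/\eta,\;r_\tau/\eta+s)=\lambda\,(C_j,\;r_\tau+s).
\]
As $C_j\ne0$, we have $\lambda=1/\eta$. Then $s=s/\eta$, so $s=0$.
\end{proof}

\section{Proof of Proposition~\ref{pro:main}}
\label{app:main}

The aim is to show that the two recordings differ by a change of units on some set of positive measure.
The lemmas of \ref{app:lemmas} then remove the weights.
Throughout, ``measure'' means Lebesgue measure.

\medskip\noindent\textit{Step 1: a pointwise identity.}
Let $\cX=\{a>0\}$ and $\cY=\{b>0\}$.
The marginal distributions of the density $abp$ are equivalent to Lebesgue measure on $\cX$ and on $\cY$, and likewise for $\wt a\,\wt b\,\wt p$.
A one-to-one Borel map between Euclidean spaces sends Borel sets to Borel sets and has a Borel inverse on its range \citep[Corollary~15.2]{Kec95}.
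By \eqref{eq:same}, after null sets are deleted from $\cX$ and $\cY$, the maps
\[
U=\wt T^{-1}\circ T:\cX\to\wt\cX,\qquad V=\wt S^{-1}\circ S:\cY\to\wt\cY
\]
are well defined, Borel and one-to-one.
They act block by block, and $(U,V)$ carries the distribution with density $abp$ to the one with density $\wt a\,\wt b\,\wt p$.

In particular, a Borel set $A\subset\cX$ is null if and only if $U(A)$ is null.
The $\sigma$-finite measure $A\mapsto\operatorname{Leb}(U(A))$ therefore has a density $J_U$ with values in $(0,\infty)$.
Define $J_V$ in the same way.
Comparing the probabilities of product sets gives
\begin{equation}
\wt p\big(U(x),V(y)\big)=\kappa_X(x)\kappa_Y(y)\,p(x,y)\qquad\text{for almost all }(x,y)\in\cX\times\cY,
\label{eq:pointwise}
\end{equation}
where $\kappa_X=a/\{(\wt a\circ U)J_U\}$ and $\kappa_Y=b/\{(\wt b\circ V)J_V\}$ are Borel, positive and finite.

\medskip\noindent\textit{Step 2: passage to an analytic identity.}
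Put $\xi(x)=(x,U(x),\kappa_X(x))\in\R^{2d_X}\times(0,\infty)$.
Consider the embedded analytic submanifolds $M$ of this open set for which $\cX_0=\xi^{-1}(M)$ has positive measure.
The open set itself is one of them.
Choose one of least dimension. That dimension is positive, because $\xi$ is one-to-one.
Since $M$ is a countable union of coordinate balls, we may take it to be one such ball.

We claim that an analytic function $g$ on $M$ is identically zero if $g\circ\xi$ vanishes on a set of positive measure.
Indeed, if $g\not\equiv0$, every zero of $g$ has finite order.
It thus lies in one of the countably many sets $\{\partial^\nu g=0,\ \nabla\partial^\nu g\ne0\}$, where $\nu$ is a multi-index.
These are analytic submanifolds of smaller dimension, so their preimages under $\xi$ are null.

Define $\zeta(y)=(y,V(y),\kappa_Y(y))$, $N$ and $\cY_0$ likewise.
Write the points of $M$ and $N$ as $(x,\wt x,t_X)$ and $(y,\wt y,t_Y)$, and consider the analytic function
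\[
H=\wt p(\wt x,\wt y)-t_Xt_Y\,p(x,y)\qquad\text{on }M\times N.
\]
By \eqref{eq:pointwise}, Fubini's theorem and the claim for $N$, we have $H(\xi(x),\cdot)\equiv0$ for almost all $x\in\cX_0$.
The claim for $M$ then gives $H\equiv0$.

\medskip\noindent\textit{Step 3: $U$ and $V$ are affine on sets of positive measure.}
By \eqref{eq:experts}, $H$ is a sum of terms $Re^\Psi$ with $R,\Psi\in\cR$.
The terms from $\wt p$ are positive and have exponents $\wt x'C_\tau\wt y$, $\tau\in\wt\cE$.
The terms from $p$ are negative and have exponents $x'C_\tau y$, $\tau\in\cE$.
Group together the terms whose exponents differ by an additive function on $M\times N$.
By Lemma~\ref{lem:kernel}, each group sums to zero, so it contains terms of both signs.

Hence, for each $j$, there is a matrix $D_j$ such that $x'C_jy-\wt x'D_j\wt y$ is additive on $M\times N$.
Taking differences in both arguments, much as in \citet{Khe20}, we obtain
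\[
(x-x_0)'C_j(y-y_0)=\{U(x)-U(x_0)\}'D_j\{V(y)-V(y_0)\}\qquad\text{for }x,x_0\in\cX_0,\ \ y,y_0\in\cY_0.
\]
The vectors $y-y_0$ span $\R^{d_Y}$, so $C_j'x$ is an affine function of $U(x)$ on $\cX_0$.
With $\Gamma=(C_1,\ldots,C_k)$, there are thus a matrix $G$ and a vector $c$ such that $\Gamma'x-GU(x)=c$ on $\cX_0$.

Split $x$ into subvectors $x_{(m)}$, one for each block and one for the remaining covariates, if any.
Split the rows of $\Gamma$ and the columns of $G$ accordingly.
The last identity becomes
\[
\sum_mZ_m(x_{(m)})=c\quad\text{on }\cX_0,\qquad\text{where }Z_m(x_{(m)})=\Gamma_m'x_{(m)}-G_mU_m(x_{(m)}).
\]
Here $U_m$ is the $m$th part of $U$, extended by zero where it is not defined.
Only countably many level sets of $Z_m$ have positive measure.
When the other subvectors are fixed, the equation confines $x_{(m)}$ to a single level set of $Z_m$.
By Fubini's theorem, for almost all $x\in\cX_0$ this is one of the level sets of positive measure.
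So all the $Z_m$ are constant on some set $\cX_1\subset\cX_0$ of positive measure.

For a block, $\Gamma_m'$ has a left inverse by (A2).
Thus $x_{(m)}$ is an affine function of $U_m(x_{(m)})$ on $\cX_1$.
Its linear part is a square matrix, and it is invertible because $\cX_1$ lies in no proper affine subspace.
The same argument applies to the responses.
We obtain a change of units $\Lambda$, and sets $\cX_1$ and $\cY_1$ of positive measure, with $U=\Lambda_X$ on $\cX_1$ and $V=\Lambda_Y$ on $\cY_1$.

\medskip\noindent\textit{Step 4: the parameters.}
The ratio $\rho=p(\cdot;\Lambda^{-1}\wt\vt)/p$ is positive and analytic on $\R^{d_X+d_Y}$.
By \eqref{eq:pointwise}, it is a constant multiple of $\kappa_X(x)\kappa_Y(y)$ almost everywhere on $\cX_1\times\cY_1$.
The identity $\rho(x,y)\rho(x_0,y_0)=\rho(x,y_0)\rho(x_0,y)$ therefore holds on a set of positive measure, and so everywhere.
Thus $\rho(x,y)=\rho_X(x)\rho_Y(y)$ with positive analytic factors.

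Now $J_V$ is constant almost everywhere on $\cY_1$.
If $b$ and $\wt b$ are constant, the same is true of $\kappa_Y$, and then $\rho_Y$ is constant by analyticity.
Similarly, $\rho_X$ is constant if $a$ and $\wt a$ are.
So in case (a) both factors are constant, and in case (b) $\rho_Y$ is constant.
In case (c), $\rho_Y$ is constant by Lemma~\ref{lem:yfactor}, and the $h_j$ do not all have the same contours, by (A3) and $k\ge2$.
In each case Lemma~\ref{lem:xfactor} applies.
It gives $\wt k=k$ and $\Lambda^{-1}\wt\vt=\vt$ up to order.

\medskip\noindent\textit{Step 5: the maps and the weights.}
Let the $\pi_j$ be distinct, and suppose that $\cX^*=\{x\in\cX:U(x)\ne\Lambda_Xx\}$ has positive measure.
Steps 2--4 can be repeated with $\cX^*\times\cY_1$ in place of $\cX\times\cY$.
They give a change of units $\Lambda^*$ with $\wt\vt=\Lambda^*\vt$ up to order, which agrees with $(U,V)$ on a product subset of $\cX^*\times\cY_1$ of positive measure.
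So $\Lambda^*_Y=\Lambda_Y$ and $\Lambda_X^*\ne\Lambda_X$.

The change of units $\Lambda^{-1}\Lambda^*$ has the form $(x,y)\mapsto(Kx+c_X,y)$.
It permutes the components of $\vt$ and preserves their weights, so it fixes each of them.
Hence $K'\Gamma=\Gamma$.
Since $K$ acts block by block, (A2) gives $K=I$, and then $c_X=0$ because $\mu_{X|1}$ is fixed.
This contradicts $\Lambda_X^*\ne\Lambda_X$.

Therefore $U=\Lambda_X$ almost everywhere on $\cX$.
In the same way, $V=\Lambda_Y$ almost everywhere on $\cY$.
These are the assertions about $T$ and $S$.
Finally, $\Lambda$ carries $abp$ to $\wt a\,\wt b\,\wt p$ and $p$ to $\wt p$, which gives the assertion about the weights.
\qed

\section{Proof of Proposition~\ref{pro:converse}}
\label{app:converse}

Write $\mu_{X|j}=\mu$ and $\Sigma_{X|j}=\lambda_j\Sigma$, and take $a(x)\propto\exp\{-\delta(x,\mu;\Sigma)/2\}$.
For every $\lambda>0$,
\[
a(x)\,\phi(x;\mu,\lambda\Sigma)\propto\phi\Big(x;\mu,\frac{\lambda}{1+\lambda}\Sigma\Big).
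\]
So $ah_j$ is a positive multiple of a contaminated Gaussian density, whose inflation parameter is
\[
\wt\eta_{X|j}=\eta_{X|j}\,\frac{1+\lambda_j}{1+\eta_{X|j}\lambda_j}\in(1,\eta_{X|j}).
\]
Absorbing the multiples into the $\pi_j$ gives $\wt\vt$.
\qed

\section{Proof of Proposition~\ref{pro:gmc}}
\label{app:gmc}

An increasing map can carry any univariate Gaussian mixture to any other.
The next lemma shows that only an affine map can do this for two mixtures at once.
A dot denotes a derivative.

\begin{lem}
\label{lem:two}
Let $f_1$, $f_2$, $\wt f_1$, $\wt f_2$ be densities of finite Gaussian mixtures on $\R$, with $f_1\ne f_2$.
Let $t$ be an increasing, continuously differentiable bijection of $\R$ such that $\wt f_i(t(w))\,\dot t(w)=f_i(w)$ for all $w$ and $i=1,2$.
Then $t$ is affine.
\end{lem}
\begin{proof}
All limits are as $w\to+\infty$.
Call a quantity \emph{negligible} if it is $O(e^{-\varepsilon w})$ for some $\varepsilon>0$.
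Let $g$ be a nonzero linear combination of Gaussian densities.
Its \emph{leading term} $c\,\phi(\cdot;m,s^2)$ is the one with the largest $s$ and, among those, the largest $m$.
With $\bar\Phi$ the standard Gaussian tail function, both
\[
\frac{g(w)}{c\,\phi(w;m,s^2)}-1\qquad\text{and}\qquad\frac{\int_w^\infty g}{c\,\bar\Phi((w-m)/s)}-1
\]
are negligible. We also use the classical expansion
\begin{equation}
-2\log\bar\Phi(z)=z^2+\log z^2+\log2\pi+2z^{-2}+O(z^{-4}),\qquad z\to+\infty.
\label{eq:mills}
\end{equation}

Composing $t$ on both sides with increasing affine maps, we may assume that the leading terms of $f_1$ and $\wt f_1$ are $c\,\phi(\cdot;0,1)$ and $\wt c\,\phi(\cdot;0,1)$.
We show that $t(w)=w$.
Put $g_1=f_1$ and $g_2=f_2-c_0f_1$, choosing $c_0$ so that $g_2$ has no term in $\phi(\cdot;0,1)$.
Then $g_2\ne0$, because $f_1$ and $f_2$ are distinct densities.
Put $\wt g_1=\wt f_1$ and $\wt g_2=\wt f_2-c_0\wt f_1$.
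Writing $t$ for $t(w)$, we have
\begin{equation}
\int_t^\infty\wt g_i=\int_w^\infty g_i\quad(i=1,2),\qquad\qquad\frac{\wt g_2(t)}{\wt g_1(t)}=\frac{g_2(w)}{g_1(w)}.
\label{eq:transport}
\end{equation}

\medskip\noindent\textit{Step 1: $t-w$ is negligible.}
Taking logarithms in the first identity of \eqref{eq:transport}, with $i=1$, gives $t/w\to1$.
It follows that $2\log\bar\Phi(w)-2\log\bar\Phi(t)-\gamma$ is negligible, where $\gamma=2\log(\wt c/c)$.
By \eqref{eq:mills},
\[
t^2-w^2+\log(t^2/w^2)+2(t^{-2}-w^{-2})=\gamma+O(w^{-4}).
\]
Hence $t^2-w^2\to\gamma$. Substituting this back gives
\begin{equation}
t^2=w^2+\gamma-\frac{\gamma}{w^2}+o(w^{-2}),\qquad t=w+\frac{\gamma}{2w}+O(w^{-3}).
\label{eq:texp}
\end{equation}
Up to negligible terms, $\log|g_2/g_1|$ is a nonconstant quadratic $Q$, and $\log|\wt g_2/\wt g_1|$ is a quadratic $\wt Q(w)=a_2w^2+a_1w+a_0$.
By \eqref{eq:transport}, $\wt Q(t)-Q(w)$ is negligible. In particular $\wt Q$ is nonconstant.
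On the other hand, \eqref{eq:texp} gives
\[
\wt Q(t)=\wt Q(w)+a_2\gamma+\frac{a_1\gamma}{2w}-\frac{a_2\gamma}{w^2}+o(w^{-2}).
\]
So $a_1\gamma=a_2\gamma=0$, which forces $\gamma=0$.
Thus $\log\bar\Phi(w)-\log\bar\Phi(t)$ is negligible.
The derivative of $-\log\bar\Phi$ exceeds one on $[1,\infty)$, so $t-w$ is negligible.

\medskip\noindent\textit{Step 2: $t-w$ is zero.}
Let $\Delta_i(w)=\int_w^\infty(\wt g_i-g_i)$.
By \eqref{eq:transport}, $\Delta_i(w)=\int_w^t\wt g_i$.
If $\wt g_1=g_1$, then $t(w)=w$ for all $w$, because $\wt g_1>0$.
Suppose instead that $\wt g_1\ne g_1$.

Since $\log|\wt g_i|$ is a quadratic plus a negligible term, Step~1 shows that its oscillation between $w$ and $t$ is negligible.
Hence
\[
\Delta_i(w)=(t-w)\,\wt g_i(w)\,\{1+\epsilon_i(w)\},\qquad i=1,2,
\]
with $\epsilon_i$ negligible.
For large $w$ we have $\Delta_1(w)\ne0$, so $t\ne w$ and $\Delta_2(w)\neq0$.
Therefore $\wt g_2\ne g_2$, and $\log|\Delta_2|-\log|\Delta_1|-\wt Q$ is negligible.

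Let $m_i$ and $s_i^2$ be the mean and variance in the leading term of $\wt g_i-g_i$.
By \eqref{eq:mills},
\[
\log|\Delta_i(w)|=\text{const}-\frac{(w-m_i)^2}{2s_i^2}-\log w+\frac{m_i}{w}+\frac{m_i^2/2-s_i^2}{w^2}+O(w^{-3}).
\]
The terms in $w^{-1}$ and $w^{-2}$ must cancel in $\log|\Delta_2|-\log|\Delta_1|$.
This gives $m_1=m_2$, and then $s_1=s_2$.
But then the quadratic parts cancel too, and $\wt Q$ is constant, a contradiction.
\end{proof}

To prove the proposition, put $t_m=\wt F_m^{-1}\circ F_m$.
These are smooth increasing bijections of $\R$ with positive derivatives.
Equality of the copulas means that the densities $g$ of $W$ and $\wt g$ of $\wt W$ satisfy
\[
\wt g\big(t_1(w_1),\ldots,t_d(w_d)\big)\prod_{m=1}^d\dot t_m(w_m)=g(w)\qquad\text{for all }w.
\]
Thus $t_m$ carries each conditional density of $W_m$, given the other coordinates, to a conditional density of $\wt W_m$.
All these conditional densities are finite Gaussian mixtures.
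If $W_m$ is not independent of the remaining coordinates, two of its conditional densities differ, and Lemma~\ref{lem:two} shows that $t_m$ is affine.
\qed

\section{Proof of Proposition~\ref{pro:copula}}
\label{app:copula}

We first show that, in a finite mixture of contaminated Gaussian distributions on $\R^d$ with $d\ge2$, no coordinate is independent of the rest.
Suppose that the first coordinate is.
The density is then the product of two Gaussian mixtures.
By Lemma~\ref{lem:basic}(i), the covariance matrices of its Gaussian terms are exactly the matrices $\operatorname{diag}(v,\Omega)$, where $(v,\Omega)$ ranges over a product of two finite sets.
Choose $v$ largest and $\Omega$ of smallest determinant.
By \eqref{eq:cg}, $\operatorname{diag}(\lambda v,\lambda\Omega)$ must also occur for some $\lambda\ne1$.
If $\lambda>1$ this contradicts the choice of $v$, and if $\lambda<1$ it contradicts the choice of $\Omega$.

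Assume (ii).
Both the distribution of $X$ and that of $Y$ given $X=x$ are finite mixtures of contaminated Gaussian distributions.
So a variable that is independent of all the others must be the only covariate or the only response.
In that case $X$ and $Y$ are independent and $\min(d_X,d_Y)=1$, which (ii) excludes.
By Proposition~\ref{pro:gmc}, $\wt p$ is the image of $p$ under a map $\Lambda$ that is increasing and affine in each variable.
Lemma~\ref{lem:xfactor}, applied to $\Lambda^{-1}\wt\vt$ with $\rho_X=1$, gives (i).

Conversely, let $X$ and $Y$ be independent and let $\min(d_X,d_Y)=1$.
The marginal distribution of $Y$ is a Gaussian mixture, so Lemma~\ref{lem:basic}(ii) and (A1) show that all the $B_j$ vanish and that $h_1=\cdots=h_k$.
If $d_X=1$, increase the common value of the $\eta_{X|j}$. Otherwise $d_Y=1$, and we increase $\eta_{Y|1}$.
This alters only the distribution of an independent coordinate, so the copula is unchanged.
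Affine maps preserve the $\eta$'s, so (i) fails.
\qed

\end{document}
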